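# A rounding-based proof of the half-grid theorem for multi-row facility layout

Claude

*Autonomous unpublished manuscript*

**Abstract:** This note deals with the half-grid theorem of Hungerländer and Anjos: a Multi-Row Facility Layout Problem with integer department lengths and non-negative weights has an optimal layout in which every center is a multiple of 1/2. We prove it by rounding all centers at once with a common offset. Every offset gives a feasible layout, and the average cost over the offsets equals the original cost. The proof needs no perturbation, no iteration and no polyhedral theory. It also covers weights of arbitrary sign whenever an optimum exists, and it shows that an optimal layout stays optimal when its centers are rounded down to the half grid.

**Key Words:** Facility layout, row layout, half-integrality, dependent rounding.

## 1 Introduction

Row layout problems ask how to arrange departments along parallel lines so that departments with heavy traffic between them are close together. When there are several rows, it can pay to leave gaps in one row in order to align its departments with those of another. The positions are therefore continuous variables.

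In the Multi-Row Facility Layout Problem (MRFLP) we are given $m\ge 1$ rows, departments $[n]=\{1,\dots,n\}$ with lengths $\ell_i>0$, and pairwise weights $c_{ij}$, usually non-negative. A *layout* $(r,x)$ consists of a row assignment $r:[n]\to[m]$ and centers $x\in\mathbb R^n$ such that

$$
|x_i-x_j|\ \ge\ \tfrac12(\ell_i+\ell_j)\qquad\text{whenever } i\ne j \text{ and } r(i)=r(j). \tag{1}
$$

The task is to find a layout that minimizes the cost

$$
f(x)=\sum_{i<j}c_{ij}\,|x_i-x_j|.
$$

A layout is *on the half grid* if every $x_i$ lies in $\frac12\mathbb Z$. For integer lengths the ends of the departments then lie in $\frac12\mathbb Z$ too. Such a layout stays on the half grid when it is translated to start at $0$, so prescribing a left wall makes no difference.

Hungerländer and Anjos [4, Theorem 2] showed that for integer lengths some optimal layout is on the half grid. This allows them to represent gaps by dummy departments of length $1/2$, and their discrete model and its semidefinite relaxation rest on it.

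**Toy Example.** A small instance shows the idea of our proof. Take lengths $(1,2,2)$ and weights $c_{12}=c_{23}=1$, $c_{13}=2$. Put departments 1 and 2 in one row and department 3 in another, with centers $x=(0.9,\,2.6,\,1.2)$. The cost is $3.7$. Now move the whole layout to the right by $t/2$, where $0\le t<1$, and round each center down to the half grid.

| Offset $t$ | Rounded centers | Cost |
|---|---|---|
| $[0,\ 0.2)$ | $(0.5,\ 2.5,\ 1)$ | $4.5$ |
| $[0.2,\ 0.6)$ | $(1,\ 2.5,\ 1)$ | $3$ |
| $[0.6,\ 0.8)$ | $(1,\ 2.5,\ 1.5)$ | $3.5$ |
| $[0.8,\ 1)$ | $(1,\ 3,\ 1.5)$ | $4.5$ |

All four outcomes are feasible. Some are more expensive than $x$, but their average cost is $0.2\cdot4.5+0.4\cdot3+0.2\cdot3.5+0.2\cdot4.5=3.7$, exactly the cost of $x$.

Our contribution is the observation that these two properties hold for every layout with integer lengths, and that they prove the theorem in a few lines. The rounding device itself is well known, although we are not aware of its earlier use for this theorem.

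Section 2 reviews earlier arguments and the origin of the device. Section 3 gives the proof, which relies on no cited result, and two consequences. Section 4 concludes.

## 2 Previous Approaches to Grid Theorems

### 2.1 Shifting Groups of Departments

The proof in [4] begins with an optimal layout and separates the departments on the grid from those off it. It argues that the second group can slide a little in both directions without collisions. It computes the resulting change in cost and deduces from optimality that this change is zero. The group is then moved until one more department reaches the grid, and the procedure is repeated up to $n-1$ times. The existence of an optimal layout is taken for granted.

For departments of unit length, Anjos, Fischer and Hungerländer [1] prove that gaps of integer length suffice, and they determine how many unit spaces are needed.

### 2.2 Total Unimodularity

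The theorem can also be obtained by a standard polyhedral argument. Fix the row assignment and the left-to-right order of all centers. The cost becomes linear, and the doubled centers are subject to difference constraints with integer right-hand sides. The constraint matrix is totally unimodular, so the polyhedron is integral by the theorem of Hoffman and Kruskal [3]. This is brief to state, but the work is done inside the general results it quotes.

### 2.3 Rounding with a Common Threshold

Bertsimas, Teo and Vohra [2] use dependent randomized rounding, in its simplest form one random threshold shared by all variables, to prove the integrality of the minimum cut polyhedron and others. The same averaging underlies the Lovász extension of a set function [5] and the extension of L-convex functions from integer to real points, see Murota [6]. We take the idea from this literature, and identity (2) below is an elementary instance of it.

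## 3 Rounding Layouts to the Grid

We first prove the half-grid theorem and then record what else the same argument gives.

### 3.1 The Half-Grid Theorem

**Theorem 1** *Let the department lengths be integers. If the weights are non-negative, then the (MRFLP) has an optimal layout on the half grid. The same holds for arbitrary real weights, provided that an optimal layout exists.*

**Proof.** Let $(r,x)$ be any layout. For $t\in[0,1)$ define half-grid centers

$$
x_i^t=\tfrac12\lfloor 2x_i+t\rfloor,\qquad i\in[n].
$$

*Each $(r,x^t)$ is a layout.* If $i\neq j$ share a row and $x_i\ge x_j$, then $2x_i+t\ge 2x_j+t+\ell_i+\ell_j$ by (1). Since $\ell_i+\ell_j$ is an integer, taking floors gives $2x_i^t\ge 2x_j^t+\ell_i+\ell_j$.

*The average cost is $f(x)$.* For real $a$, the number $\lfloor a+t\rfloor$ equals $\lfloor a\rfloor+1$ on a subinterval of $[0,1)$ of length $a-\lfloor a\rfloor$, and equals $\lfloor a\rfloor$ on the rest. Its average is thus $a$, and so the average of $x_i^t$ is $x_i$. If $x_i\ge x_j$, then $x_i^t\ge x_j^t$ for all $t$, so $|x_i^t-x_j^t|=x_i^t-x_j^t$ has average $x_i-x_j=|x_i-x_j|$. Summing over all pairs with their weights gives

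$$
\int_0^1 f(x^t)\,dt=f(x). \tag{2}
$$

Hence $f(x^t)\le f(x)$ for some $t$. So every layout can be replaced by a half-grid layout of no greater cost, which proves the theorem whenever an optimum exists.

For non-negative weights, existence follows too. The cost of a half-grid layout is a non-negative integer combination of the numbers $c_{ij}/2$, and only finitely many such values lie below any bound. Thus there is a cheapest half-grid layout, and by the previous paragraph it is optimal. $\square$

The half grid cannot be replaced by the integer grid for any number $m$ of rows. Take one department of length 1 and $m$ departments of length 2, with all weights equal to 1. In any layout two departments share a row, at some distance $d\ge 3/2$. Each of the other $m-1$ departments has total distance at least $d$ to these two, so the cost is at least $md$. Centering the long departments at $0$, one per row, and the short one at $3/2$ costs $3m/2$. Every optimal layout therefore has $d=3/2$.

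### 3.2 Consequences of the Averaging Identity

Corollary 2 shows that if the starting layout is optimal, then the offset does not have to be chosen.

**Corollary 2** *Let the lengths be integers and let $(r,x)$ be an optimal layout. Then $(r,x^t)$ is optimal for every $t\in[0,1)$. In particular, rounding every center down to the half grid preserves optimality.*

**Proof.** By optimality, $f(x^s)\ge f(x)$ for all $s\in[0,1)$. Given $t$, we have $x^s=x^t$ for all $s$ in some interval $[t,t+\delta)$ with $\delta>0$. So $f(x^t)>f(x)$ would contradict (2). $\square$

The algorithm in [4] treats one row assignment at a time. Corollary 3 covers this setting, as well as other grid sizes and costs for travel between rows.

**Corollary 3** *Let the lengths be positive reals, and let $h>0$ satisfy $\frac12(\ell_i+\ell_j)\in h\mathbb Z$ for all $i\ne j$. Restrict $r$ to any non-empty set of row assignments, and let the cost be $f(x)+g(r)$ for any real-valued function $g$. If the weights are non-negative, or if an optimal layout exists, then some optimal layout has all centers in $h\mathbb Z$.*

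**Proof.** Repeat the proof of Theorem 1 with $x_i^t=h\lfloor x_i/h+t\rfloor$. Feasibility is preserved because $(\ell_i+\ell_j)/(2h)$ is an integer, and (2) holds as before. Rounding changes neither $r$ nor $g(r)$. For non-negative weights, there are again finitely many grid costs below any bound, since $g$ takes finitely many values. $\square$

If all lengths equal $w$, we may take $h=w$. This recovers the grid statements for equal lengths in [4, Lemma 4] and [1]. If the lengths are integers of the same parity, we may take $h=1$.

## 4 Summary and Future Research Directions

We derived the half-grid theorem from two facts about rounding with a common offset: it respects half-integer lower bounds on distances, and it preserves every distance on average. One explicit formula replaces the partition, the choice of step size, the optimality argument and the iteration in [4]. For non-negative weights it also yields the existence of an optimum.

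The argument controls the sizes of the gaps but not their number. It would be useful to know how far the exact counts of spaces obtained in [1] for equal lengths extend to unequal lengths.
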